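\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Non asymptotic bounds for $U$-statistics under negative association, with a sharp threshold at half the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sums of negatively associated random variables satisfy the classical concentration inequalities for independent sums. For non linear statistics, such as the $U$-statistics that estimate probability weighted moments, sharp bounds have required stronger hypotheses which control conditional distributions. In this work, we determine how far negative association alone can go. We show that a monotone $U$-statistic of order $m$, computed on $n\geq 2m$ negatively associated observations, satisfies McDiarmid's inequality with the constant of the independent case, at the cost of replacing $n$ by $n-4$. The fraction one half is sharp: for every $p>1/2$, there are negatively associated samples for which $U$-statistics of order $pn$ do not even obey a weak law of large numbers. The positive result comes from a general principle: the fluctuations of an average over half-samples are controlled by those of the half-sampling itself. This principle also gives Efron--Stein inequalities, a Bernstein-type inequality for polynomials of negatively associated Bernoulli variables, and a bound for suprema of empirical processes in which the price of dependence is exactly one Rademacher complexity. Finally, the median-of-means bounds of \citet{BNT} for heavy-tailed kernels are shown to hold without any conditional assumption.
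\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be random variables with values in a partially ordered measurable set $\mathcal X$, for instance $\mathbb R^d$ with the coordinate-wise order. Write $[n]=\{1,\dots,n\}$ and $X_A=(X_i)_{i\in A}$. The $U$-statistic of order $m$ with symmetric kernel $\Psi:\mathcal X^m\to\mathbb R$ is
\begin{equation}\label{eq:U}
U_n=\frac{1}{\binom nm}\sum_{\substack{A\subset[n]\\|A|=m}}\Psi(X_A)\,.
\end{equation}
We are concerned with non-decreasing kernels. When $\Psi$ is an order statistic, \eqref{eq:U} is the usual estimator of a probability weighted moment (PWM). When $\Psi$ is itself an estimator and $m$ is proportional to $n$, it is the subagged version of that estimator \citep{BY}. Say that $\Psi$ has \emph{bounded differences} if changing one argument changes its value by at most $1/m$, as is the case for a mean of $m$ numbers in $[0,1]$. For such a kernel and independent observations, the inequality of \citet{McD} gives, whatever the order $m$,
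\begin{equation}\label{eq:mcd}
\pr\left(U_n-E(U_n)\geq t\right)\leq\exp\left(-2nt^2\right)\,,\qquad t\geq0\,.
\end{equation}

Many samples are not independent but negatively associated in the sense of \citet{JP}. Examples include sampling without replacement from a set of real numbers, multinomial counts, Latin hypercube designs and determinantal designs. For sums, this dependence is harmless \citep{Shao}. Non linear statistics are harder to handle, because martingale arguments condition on part of the sample, and conditioning does not preserve negative association. The usual remedy is to strengthen the hypothesis. \citet{BNT} extended their sub-Gaussian and Bernstein-type bounds for robust $U$-statistics to samples that are exchangeable and \emph{conditionally} negatively associated. For Lipschitz functions of Bernoulli variables, concentration was proved by \citet{PP} under the strong Rayleigh property and by \citet{GV} under negative regression; both papers record a question of Mossel on whether negative association is enough. For $U$-statistics of a sample drawn without replacement, see \citet{Blanc} and \citet{Ai}.

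Under negative association alone, the literature is much thinner. \citet{Dup} bounded the lower tail of submodular functions. For \eqref{eq:U}, the only general exponential bound we know of comes from the device of \citet{Hoe}, which writes $U_n$ as an average of sums over disjoint blocks. It gives $\exp(-2\lfloor n/m\rfloor t^2)$ in place of \eqref{eq:mcd}. This loses a factor $m$, and yields no concentration when $m$ is proportional to $n$.

The main result of this work is that negative association is as good as independence up to order $n/2$, and no further. If $m\leq n/2$, then \eqref{eq:mcd} holds for every negatively associated sample, with $n-4$ in place of $n$. If $m\geq pn$ for a fixed $p>1/2$, the variance of $U_n$ may stay bounded away from zero. The positive part does not condition on any part of the sample when using the dependence assumption. It compares a half-sample with the remaining half, which gives a recursion for the Laplace transform. The negative part builds a negatively associated sample containing a random bit that is independent of every half of the sample, but that any larger fraction reveals.

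Half-sample averages are defined in Section~\ref{sec:half}. Section~\ref{sec:main} states the general principle and the two sides of the threshold. Section~\ref{sec:whole} draws consequences for statistics that are not half-sample averages. Proofs are gathered in Section~\ref{sec:proofs}. The appendix returns to heavy-tailed kernels and to the median-of-means estimator of \citet{BNT}.

\section{Half-sample averages}\label{sec:half}

In this section, we fix the dependence assumption and describe the statistics to which our method applies. All functions are assumed to be measurable, and products of ordered sets are ordered coordinate-wise.

\begin{definition}\label{def:NA}
The sample $X=(X_1,\dots,X_n)$ is negatively associated (NA) if
\[
\cov\left(f(X_A),g(X_B)\right)\leq0
\]
for all disjoint $A,B\subset[n]$ and all bounded non-decreasing real functions $f$ and $g$.
\end{definition}

The inequality then holds for two non-increasing functions and, by truncation, for square integrable ones. Applying a non-decreasing map to each observation preserves the property. The observations need not have the same distribution. Kernels that depend on the indices are also covered, by replacing $X_i$ with $(i,X_i)$ and declaring points with different labels incomparable.

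\begin{definition}\label{def:half}
A half-sampling scheme is a random pair $(I,J)$ of disjoint subsets of $[n]$, independent of $X$, such that $I$ and $J$ have the same distribution. Suppose that, for each possible value $A$ of $I$, we are given a real statistic $T_A$ which is a non-decreasing function of $X_A$. The corresponding half-sample average is
\begin{equation}\label{eq:half}
U=E(T_I\mid X)=\sum_A\pr(I=A)\,T_A\,.
\end{equation}
\end{definition}

Two schemes will be used. In the \emph{fixed-size scheme}, $(I,J)$ is uniform among the pairs of disjoint sets of size $h=\lfloor n/2\rfloor$. If $m\leq h$ and $T_A$ is the $U$-statistic computed on $X_A$, then $U=U_n$. In the \emph{Bernoulli scheme} with parameter $\rho\in[0,1/2]$, the indices are treated independently, and each one goes to $I$ with probability $\rho$, to $J$ with probability $\rho$, and is discarded otherwise.

Given the data, the half-sampling error $T_I-U$ is a function of a uniform subset or of independent coins. Its conditional distribution can therefore be studied by classical tools, whatever the dependence in $X$. Its conditional variance is the half-sample variance estimate used in survey sampling \citep{McC}.

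We say that a variable $W$ is sub-Gaussian with variance factor $v$ if
\[
\log E\left(\e^{\lambda(W-E(W))}\right)\leq\lambda^2v/2\qquad\text{for all }\lambda\in\mathbb R\,.
\]
This implies that $\var(W)\leq v$, and that each tail of $W-E(W)$ at level $t$ is at most $\exp(-t^2/(2v))$. We will use the inequality of \citet{McD} in the following form: a function of independent variables which changes by at most $c_i$ when the $i$-th variable is changed is sub-Gaussian with variance factor $\sum_ic_i^2/4$.

\section{Sub-Gaussian bounds for $U$-statistics and the threshold at one half}\label{sec:main}

Our first result transfers bounds on the half-sampling error to the sampling error.

\begin{proposition}\label{prop:transfer}
Let $X$ be an NA sample and let $U$ be a half-sample average as in \eqref{eq:half}.
\begin{enumerate}
\item[(i)] If the $T_A$ are square integrable, then
\begin{equation}\label{eq:ES}
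\var(U)\leq E\left(\var(T_I\mid X)\right)\,.
\end{equation}
\item[(ii)] Assume that the $T_A$ are bounded and that, conditionally on $X$, the variable $T_I$ is sub-Gaussian with variance factor $V=V(X)$. Then, for all $s>0$ and all $\lambda$ with $\lambda^2<4s$,
\begin{equation}\label{eq:expES}
\log E\left(\e^{\lambda(U-E(U))}\right)\leq\frac{2\lambda^2}{4s-\lambda^2}\,\log E\left(\e^{sV}\right)\,.
\end{equation}
In particular, if $V\leq v$ for a constant $v$, then $U$ is sub-Gaussian with the same variance factor $v$.
\end{enumerate}
\end{proposition}

Inequality \eqref{eq:ES} says that the half-sample variance estimate is conservative. It is a counterpart of the inequality of \citet{ES}, and it is an equality for the mean of an even number of independent and identically distributed (i.i.d.) observations under the fixed-size scheme. Inequality \eqref{eq:expES} has the form of the exponential Efron--Stein inequality that \citet{BLM} obtained for independent variables. For $U$-statistics, it gives the following.

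\begin{proposition}\label{prop:below}
Let $X_1,\dots,X_n$ be an NA sample with $n\geq5$, and let $\Psi$ be a symmetric non-decreasing kernel of order $m\leq n/2$ with bounded differences. Then $U_n$ is sub-Gaussian with variance factor $1/(4(n-4))$. Hence, for all $t\geq0$,
\[
\pr\left(U_n-E(U_n)\geq t\right)\leq\exp\left(-2(n-4)t^2\right)\,,
\]
and the same bound holds for the lower tail.
\end{proposition}

The mean of $n$ fair coins has variance $1/(4n)$, so the variance factor is asymptotically optimal even among i.i.d.\ samples. The restriction $m\leq n/2$ might look like an artefact of the method. The next result shows that it is not.

\begin{proposition}\label{prop:above}
For every $p\in(1/2,1)$ there is $\kappa>0$ with the following property. For all large $n$, there exist an NA sample $X_1,\dots,X_n$ in $\mathbb R^2$ and a finite class $\mathcal F$ of non-decreasing functions from $\mathbb R^2$ to $[0,1]$ such that, for every $m$ with $pn\leq m\leq n$, the $U$-statistic with kernel
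\begin{equation}\label{eq:kernel}
\Psi(x_1,\dots,x_m)=\max_{f\in\mathcal F}\frac1m\sum_{j=1}^mf(x_j)
\end{equation}
satisfies, for some real number $u=u_{n,m}$,
\[
\pr(U_n\geq u+\kappa)\geq\tfrac12-o(1)\qquad\text{and}\qquad\pr(U_n\leq u-\kappa)\geq\tfrac12-o(1)\,,
\]
where $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $m$.
\end{proposition}

The kernel \eqref{eq:kernel} is symmetric, non-decreasing and has bounded differences. The order is thus the only hypothesis of Proposition~\ref{prop:below} that fails.

\begin{remark}
Let $v(n,m)$ be the supremum of $\var(U_n)$ over NA samples in $\mathbb R^2$ and over symmetric non-decreasing kernels of order $m$ with bounded differences. Then, for any sequence $m_n\leq n$,
\[
v(n,m_n)\to0\qquad\text{if and only if}\qquad\limsup_{n\to\infty}\frac{m_n}{n}\leq\frac12\,.
\]
Necessity is Proposition~\ref{prop:above}. For sufficiency, only the case $m>h=\lfloor n/2\rfloor$ needs an argument. Freezing $m-h$ arguments of $\Psi$ at a fixed point gives a kernel of order $h$ with bounded differences, whose $U$-statistic is within $(m-h)/m$ of $U_n$. By Proposition~\ref{prop:below},
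\[
\sqrt{v(n,m)}\leq\frac1{2\sqrt{n-4}}+\frac{m-h}m\,.
\]
\end{remark}

The sample of Proposition~\ref{prop:above} is, up to an order isomorphism, a labelled sample $(i,S_i)$, where $S$ is an NA vector of integers bounded by a constant depending only on $p$. It is not exchangeable. We make no sharpness claim for exchangeable samples, for symmetric kernels on the real line, or for Bernoulli variables.

\section{Sub-Gaussian and Bernstein-type bounds for empirical processes and polynomials}\label{sec:whole}

A statistic of the whole sample need not be a half-sample average, but it can often be compared with one. We give two instances.

Let $\mathcal F$ be a countable class of non-decreasing functions from $\mathcal X$ to $[0,1]$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of $X$, and set
\[
Z=\sup_{f\in\mathcal F}\sum_{i=1}^n\left(f(X_i)-Ef(X_i)\right)\,,\qquad R=E\left(\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_i\left(f(X_i)-Ef(X_i)\right)\right)\,.
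\]
For independent observations, $Z$ exceeds its mean by an amount of order at most $\sqrt n$. Under negative association, one must add the Rademacher complexity $R$, and no smaller multiple of it will do.

\begin{proposition}\label{prop:sup}
If $X$ is NA, then, for all $\delta\in(0,1)$,
\begin{equation}\label{eq:sup}
\pr\left(Z\geq E(Z)+R+\sqrt{2n\log(1/\delta)}\right)\leq\delta\,.
\end{equation}
Conversely, for every $a\in[0,1)$ there is $\kappa>0$ such that, for all large $n$, some NA sample in $\mathbb R^2$ and some finite class $\mathcal F$ as above satisfy
\begin{equation}\label{eq:supsharp}
\pr\left(Z\geq E(Z)+aR+\kappa n\right)\geq\kappa\,.
\end{equation}
\end{proposition}

We now turn to Bernoulli variables, such as the inclusion indicators of a sampling design. No monotonicity is needed here. The degree of a function on $\{0,1\}^n$ is that of its multilinear representation.

\begin{proposition}\label{prop:bernoulli}
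Let $X$ be an NA vector in $\{0,1\}^n$. Let $f:\{0,1\}^n\to\mathbb R$ change by at most $c_i$ when its $i$-th argument is changed, and set $c=\max_ic_i>0$ and $\nu=\sum_ic_i^2E(X_i)$.
\begin{enumerate}
\item[(i)] Let $\xi_1,\dots,\xi_n$ be i.i.d.\ Bernoulli variables with parameter $\rho\leq1/2$, independent of $X$, and let $\xi X=(\xi_iX_i)_{i\in[n]}$. Then, for all $t>0$,
\[
\pr\left(f(\xi X)-Ef(\xi X)\geq t\right)\leq\exp\left(-\frac{t^2}{10\nu+3ct}\right)\,.
\]
\item[(ii)] If $f$ has degree at most $d$, with $d\geq1$, then, for all $t>0$,
\[
\pr\left(f(X)-Ef(X)\geq6^d\,t\right)\leq\exp\left(-\frac{t^2}{10\nu+3ct}\right)\,.
\]
\end{enumerate}
\end{proposition}

For $c_i=1$, these bounds have the form that \citet[Theorem 3.2]{PP} established for strong Rayleigh measures. In particular, the inequality asked for by Mossel \citep[Conjecture 1.2]{PP} holds for every NA vector after thinning by one half. It also holds without thinning for functions of bounded degree, that is, for weighted $U$-statistics of fixed order.

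\section{Proofs}\label{sec:proofs}

We begin with the upper bounds. The iteration in the next proof is in the spirit of the one by which \citet{AS} derived exponential integrability from a Poincar\'e inequality.

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Subtracting a common constant from all the $T_A$, we may assume that $E(U)=0$.

(i) Let $\bar T_A=T_A-E(T_A)$. Since $I$ and $J$ have the same distribution, $2U=E(\bar T_I+\bar T_J\mid X)$. Negative association gives $E(\bar T_A\bar T_B)\leq0$ for disjoint $A$ and $B$. By Jensen's inequality,
\[
4E(U^2)\leq E\left((\bar T_I+\bar T_J)^2\right)\leq2E(\bar T_I^2)\leq2E(T_I^2)=2E(U^2)+2E\left(\var(T_I\mid X)\right)\,,
\]
which is \eqref{eq:ES}.

(ii) Let $\psi(\lambda)=\log E(\e^{\lambda U})$ and $\chi=\log E(\e^{sV})\geq0$. We may assume that $\chi<\infty$ and $\lambda\neq0$. We have
\begin{align*}
\psi(\lambda)&\leq\sum_{A,B}\pr(I=A,J=B)\log E\left(\e^{\lambda T_A/2}\,\e^{\lambda T_B/2}\right)\\
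&\leq2\sum_A\pr(I=A)\log E\left(\e^{\lambda T_A/2}\right)\\
&\leq2\log E\left(\e^{\lambda T_I/2}\right)\\
&\leq2\log E\left(\e^{\lambda U/2+\lambda^2V/8}\right)\,.
\end{align*}
The first line is the convexity of $W\mapsto\log E(\e^W)$, applied to $U=\frac12E(T_I+T_J\mid X)$. The second is negative association, the two factors being monotone in the same direction. The third is the concavity of the logarithm, and the fourth is the hypothesis on $T_I$ given $X$.

Set $a=\lambda^2/(8s)<1/2$ and $\lambda'=\lambda/(2(1-a))$. The last exponent equals $(1-a)\lambda'U+asV$. H\"older's inequality thus gives $\psi(\lambda)\leq2(1-a)\psi(\lambda')+2a\chi$, that is,
\begin{equation}\label{eq:rec}
\frac{\psi(\lambda)}{|\lambda|}\leq\frac{\psi(\lambda')}{|\lambda'|}+\frac{|\lambda|\chi}{4s}\,.
\end{equation}
Let $\lambda_0=\lambda$ and $\lambda_{k+1}=(\lambda_k)'$. By induction, $|\lambda_k|\leq r^k|\lambda|$ with $r=1/(2(1-a))<1$. Since $U$ is bounded and centred, $\psi(\lambda_k)/|\lambda_k|\to0$. Summing \eqref{eq:rec} along this sequence,
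\[
\psi(\lambda)\leq\frac{\lambda^2\chi}{4s(1-r)}\leq\frac{\lambda^2\chi}{2s(1-2a)}=\frac{2\lambda^2\chi}{4s-\lambda^2}\,.
\]
If $V\leq v$, then $\chi\leq sv$, and letting $s\to\infty$ gives $\psi(\lambda)\leq\lambda^2v/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
We use the fixed-size scheme, with $T_A$ the $U$-statistic computed on $X_A$, so that $U=U_n$. Replacing one element of $A$ affects a proportion $m/h$ of the terms of $T_A$, each by at most $1/m$. Hence it changes $T_A$ by at most $1/h$.

We bound the half-sampling error by a martingale argument of the type used by \citet{Ser}. Fix $X$, and draw the elements $i_1,\dots,i_h$ of $I$ one after the other. Given $i_1,\dots,i_{k-1}$, consider two possible values $u\neq u'$ of $i_k$, and couple the later draws by exchanging $u$ and $u'$. With probability $(h-k)/(n-k)$ the two resulting sets coincide. Otherwise they differ by the replacement of one element. The $k$-th increment of the Doob martingale of $T_I$ thus lies, conditionally on the past, in an interval of length $(n-h)/(h(n-k))$. By Hoeffding's lemma, $T_I$ is conditionally sub-Gaussian with variance factor
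\[
v=\frac{(n-h)^2}{4h^2}\sum_{j=n-h}^{n-1}\frac1{j^2}\leq\frac{(n-h)(n-h+1)}{4h^2}\sum_{j=n-h}^{n-1}\frac1{j(j+1)}=\frac{n-h+1}{4nh}\,.
\]
As $h\geq(n-1)/2$, we get $v\leq(n+3)/(4n(n-1))\leq1/(4(n-4))$. Proposition~\ref{prop:transfer}(ii) concludes the proof.
\end{proof}

The proof of Proposition~\ref{prop:above} rests on three lemmas. The first one shows that a random vector generated locally from independent seeds can be stored in the residues of an NA vector, however its coordinates depend on those seeds.

\begin{lemma}\label{lem:hide}
Let $q\geq2$ and $w\geq1$ be integers, and let $L=15w$. Let $C_1,\dots,C_M$ be non-empty subsets of $[n]$ of size at most $w$. Consider the following mutually independent variables:
\begin{itemize}
\item seeds $\omega_1,\dots,\omega_M$, each taking finitely many values;
\item indices $\tau_1,\dots,\tau_M$, with $\tau_k$ uniform on $C_k$;
\item integers $\Lambda_1,\dots,\Lambda_n$, with $\pr(\Lambda_i=y)$ proportional to $\e^{-|y|/L}$ for $y\in\mathbb Z$.
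\end{itemize}
For $i\in[n]$, let $N_i=|\{k:\tau_k=i\}|$, and let $\sigma_i\in\{0,\dots,q-1\}$ be any function of those $\omega_k$ for which $i\in C_k$. Then the vector
\begin{equation}\label{eq:Y}
Y_i=q\,(\Lambda_i+LN_i)+\sigma_i\,,\qquad i\in[n]\,,
\end{equation}
is NA.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $A$ and $B$ be disjoint, and let $f$ and $g$ be bounded non-decreasing functions on $\mathbb Z^A$ and $\mathbb Z^B$. For deterministic $t\in\mathbb Z^n$ and $\sigma\in\{0,\dots,q-1\}^n$, define
\[
\tilde f(t,\sigma)=Ef\left(q(\Lambda_A+t_A)+\sigma_A\right)\,,
\]
and define $\tilde g$ likewise. As $\Lambda_A$ and $\Lambda_B$ are independent, $\cov(f(Y_A),g(Y_B))=\cov(F,G)$, where $F=\tilde f(LN,\sigma)$ and $G=\tilde g(LN,\sigma)$ are functions of the independent pairs $W_k=(\tau_k,\omega_k)$.

Write $F_k=E(F\mid W_1,\dots,W_k)$, and similarly $G_k$. Then
\[
\cov(F,G)=\sum_{k=1}^ME\left(\cov(F_k,G_k\mid W_1,\dots,W_{k-1})\right)\,.
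\]
By bilinearity, it is enough to prove that $F$ and $G$ have non-positive covariance as functions of a single $W_k$, when the other pairs are frozen at arbitrary values, which may differ in $F$ and in $G$.

Fix $k$ and such values, and drop the index $k$. Let $\one_i$ be the $i$-th basis vector and $\one_C=\sum_{i\in C}\one_i$. We can write $F=\phi(L\one_\tau,\omega)$, where
\[
\phi(t,\omega)=\tilde f\left(t^0+t,\sigma(\omega)\right)\,,\qquad t\in\mathbb Z^C\,,
\]
and $t^0$ is a fixed vector. Similarly, $G=\gamma(L\one_\tau,\omega)$. Let $\partial_i\phi(t,\omega)=\phi(t+\one_i,\omega)-\phi(t,\omega)$. For all $t,t',\omega,\omega'$,
\begin{gather}
0\leq\partial_i\phi(t,\omega)\leq\e^{\|t-t'\|_1/L}\,\partial_i\phi(t',\omega)\,,\label{eq:smooth}\\
\phi(t-\one_C,\omega)\leq\phi(t,\omega')\leq\phi(t+\one_C,\omega)\,.\label{eq:sandwich}
\end{gather}
Indeed, $\partial_i\phi(t,\omega)$ is the expectation of a non-negative function of $\Lambda+t$, and the likelihood ratio between $\Lambda+t$ and $\Lambda+t'$ is at most $\e^{\|t-t'\|_1/L}$. This gives \eqref{eq:smooth}. Changing $\omega$ affects only the $\sigma_i$ with $i\in C$, each by less than $q$, which gives \eqref{eq:sandwich}. The same properties hold for $\gamma$. Set
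\[
a(\omega)=\sum_{i\in C}\partial_i\phi(0,\omega)\,,\qquad b(\omega)=\sum_{i\in C}\partial_i\gamma(0,\omega)\,.
\]

On the one hand, fix $\omega$. The variable $\phi(L\one_\tau,\omega)-\phi(0,\omega)$ vanishes unless $\tau\in A$, and its analogue for $\gamma$ vanishes unless $\tau\in B$. Their product is therefore zero. By \eqref{eq:smooth}, their means are at least $La(\omega)/(\e w)$ and $Lb(\omega)/(\e w)$. Hence
\[
\cov(F,G\mid\omega)\leq-\frac{225}{\e^2}\,a(\omega)b(\omega)\,.
\]

On the other hand, one can go from $L\one_\tau$ to $L\one_\tau\pm\one_C$ by one step in each direction $i\in C$, through points of $\ell_1$-norm at most $L+w\leq2L$. By \eqref{eq:sandwich} and \eqref{eq:smooth},
\[
\left|\phi(L\one_\tau,\omega')-\phi(L\one_\tau,\omega)\right|\leq\e^2a(\omega)\,,
\]
and likewise for $\gamma$, with $b(\omega)$. Let $\bar\phi(\omega)=E(F\mid\omega)$ and $\bar\gamma(\omega)=E(G\mid\omega)$, and let $\omega'$ be an independent copy of $\omega$. Then
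\[
\cov\left(\bar\phi(\omega),\bar\gamma(\omega)\right)=\frac12E\left(\left(\bar\phi(\omega')-\bar\phi(\omega)\right)\left(\bar\gamma(\omega')-\bar\gamma(\omega)\right)\right)\leq\frac{\e^4}2E\left(a(\omega)b(\omega)\right)\,.
\]
Since $\e^6/2<225$, the two contributions add up to $\cov(F,G)\leq0$.
\end{proof}

The second lemma provides a sparse linear code of rate close to $1/2$ in which every half of the coordinates is uniform. It belongs to the theory of low-density codes \citep{Gal}, and the treatment of small sets is the unique-neighbour argument of \citet{SS}. We give a proof of the exact statement we need.

\begin{lemma}\label{lem:code}
Let $\eta\in(0,1/4)$. There are integers $D,w,q_0$ such that, for every prime $q\geq q_0$ and all large $n$, there is an $n\times M$ matrix $\Gamma$ over $\mathbb F_q$ with the following properties: $M\leq(1/2+\eta)n$; every row has $D$ non-zero entries; every column has between $1$ and $w$ non-zero entries; and any $\lfloor n/2\rfloor$ rows are linearly independent.
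\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix $1/2<\beta<r<1/2+\eta$ with $r$ rational. Choose an integer $D\geq4$ such that $w=D/r$ is an integer and $2\e^3(\beta/r)^{D-3}\leq1/2$. It suffices to construct $\Gamma$ with $M=rn$ when $w$ divides $n$. For other values of $n$, one deletes fewer than $w$ rows, and then the zero columns.

Take $D$ independent uniform partitions of $[n]$ into $n/w$ labelled cells of size $w$. This gives $M=rn$ cells. Let $B$ be a set of size $k$, and consider a family of at most $xM$ cells, where $0<x\leq1$. If the family contains a proportion $x_l$ of the cells of the $l$-th partition, then it contains all the cells meeting $B$ with probability at most $\prod_lx_l^k$. This is at most $x^{Dk}$, by the inequality of arithmetic and geometric means. There are at most $(\e/x)^{xM}$ such families. Thus
\begin{equation}\label{eq:union}
\pr\left(\text{some set of size $k$ meets at most $xM$ cells}\right)\leq\left(\frac{\e n}k\right)^k\left(\frac\e x\right)^{xM}x^{Dk}\,.
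\end{equation}

Let $c_0=\e(\e w/2)^{D/2}$ and $\epsilon=1/(2c_0)$. For $k\leq\epsilon n$, take $x=wk/(2n)$, so that $xM=Dk/2$. The bound \eqref{eq:union} is then at most $(c_0k/n)^k\leq2^{-k}$, and its sum over these $k$ tends to $0$ by dominated convergence. For $\epsilon n<k\leq n/2$, take $x=2\beta k/M\leq\beta/r$. Then $n/k\leq2/x$ and $xM\leq2k$, so the bound is at most $(2\e^3x^{D-3})^k\leq2^{-k}$. Its sum over these $k$ also tends to $0$.

For large $n$, we can therefore fix partitions with two properties. A non-empty set $B$ with $|B|\leq\epsilon n$ meets more than $D|B|/2$ cells, so that some cell contains exactly one point of $B$. A set $B$ with $\epsilon n<|B|\leq n/2$ meets more than $2\beta|B|$ cells.

Index the columns by the cells $C_1,\dots,C_M$. Let $\Gamma_{ij}=0$ if $i\notin C_j$, and let the other entries be independent and uniform on $\mathbb F_q\setminus\{0\}$. Consider a non-zero $y\in\mathbb F_q^n$ with support $B$, where $|B|\leq n/2$. If $|B|\leq\epsilon n$, the first property gives $y^{\top}\Gamma\neq0$. Otherwise, each column whose cell meets $B$ is orthogonal to $y$ with probability at most $1/(q-1)$, independently of the others. There are $(q-1)^{|B|}$ vectors with support $B$. The expected number of such $y$ with $y^{\top}\Gamma=0$ is thus at most $2^n(q-1)^{-(2\beta-1)\epsilon n}$, which is less than $1$ if $q_0$ is large enough.
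\end{proof}

Mixtures of NA distributions are usually not NA. They are NA, however, when no half of the sample carries information on the mixture component. The third lemma arranges this by using the code as in threshold secret sharing \citep{Sha}. Congruences are modulo $q$.

\begin{lemma}\label{lem:mix}
Let $\eta\in(0,1/4)$ and $\alpha\in(0,1)$. There are a prime $q$ and an integer $b\geq1$ such that, for all large $n$, there exist an NA vector $S\in\{-b,\dots,b\}^n$, a Bernoulli variable $\zeta$ with parameter $\alpha$, a set $\mathcal Z\subset\mathbb F_q^n$ and an event $\Omega_n$ with $\pr(\Omega_n)\to1$, for which the following holds. Set
\[
H_A=\max_{z\in\mathcal Z}\left|\{i\in A:S_i\equiv z_i\}\right|\,,\qquad A\subset[n]\,.
\]
\begin{enumerate}
\item[(a)] For all $i\in[n]$ and $y\in\mathbb F_q$, $\pr(S_i\equiv y)\leq\eta$.
\item[(b)] On $\Omega_n$, $|\sum_i(S_i-E(S_i))|\leq\eta n$.
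\item[(c)] On $\Omega_n$ and for all $A$, we have $H_A\geq|A|-\eta n$ if $\zeta=1$, and $H_A\leq(1/2+3\eta)n$ if $\zeta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Take $\Gamma$ from Lemma~\ref{lem:code}, with $q$ so large that $q^\eta>2$ and $1/q\leq\eta/2$. Let $C_1,\dots,C_M$ be the supports of its columns, and let $\mathcal Z=\Gamma\,\mathbb F_q^M$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. If $\zeta=1$, let $\sigma=\Gamma\omega$ with $\omega$ uniform on $\mathbb F_q^M$. If $\zeta=0$, let $\sigma$ be uniform on $\mathbb F_q^n$. Define $Y$ by \eqref{eq:Y}, with $\Lambda$ and $\tau$ independent of $(\zeta,\sigma)$.

Given $\zeta=1$, the vector $Y$ is NA by Lemma~\ref{lem:hide}. The lemma also applies given $\zeta=0$, since each $\sigma_i$ can be included in the seed of one set containing $i$. Moreover, if $|A|\leq n/2$, the rows of $\Gamma$ indexed by $A$ are linearly independent. Then $\sigma_A$ is uniform under both values of $\zeta$, and $Y_A$ is independent of $\zeta$. Now, for disjoint $A,B$ and bounded non-decreasing $f,g$,
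\begin{align*}
\cov\left(f(Y_A),g(Y_B)\right)={}&E\left(\cov(f(Y_A),g(Y_B)\mid\zeta)\right)\\
&+\cov\left(E(f(Y_A)\mid\zeta),E(g(Y_B)\mid\zeta)\right)\,.
\end{align*}
The first term is non-positive. The second vanishes, because one of $A$ and $B$ has size at most $n/2$. Hence $Y$ is NA, and so is the vector $S$ defined by $S_i=\max(-b,\min(b,Y_i))$.

As $N_i\leq D$, we have $S_i=Y_i\equiv\sigma_i$ unless $q(|\Lambda_i|+LD+1)>b$. Choose $b$, independently of $n$, so that this exceptional event has probability at most $\eta/2$. Since $\sigma_i$ is uniform, (a) follows.

Let $\Omega_n$ be the intersection of three events. The first is that at most $\eta n$ indices are exceptional; its probability tends to $1$ by the law of large numbers. The second is the inequality in (b); its probability tends to $1$ because negative association gives $\var(\sum_iS_i)\leq nb^2$. The third is that, if $\zeta=0$, no $z\in\mathcal Z$ agrees with $\sigma$ on more than $(1/2+2\eta)n$ coordinates. It fails with probability at most
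\[
q^M\,2^n\,q^{-(1/2+2\eta)n}\leq\left(2q^{-\eta}\right)^n\to0\,.
\]
Property (c) follows from the first and third events, and from the fact that $\sigma\in\mathcal Z$ when $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Apply Lemma~\ref{lem:mix} with $\alpha=1/2$ and $\eta=(p-1/2)/8$. For $i\in[n]$ and $s\in\{-b,\dots,b\}$, let
\[
x(i,s)=\left((2b+1)i+s,\,-i\right)\in\mathbb R^2\,.
\]
Then $x(i,s)\leq x(i',s')$ if and only if $i=i'$ and $s\leq s'$. In particular, the sample $X_i=x(i,S_i)$ is NA. For $z\in\mathcal Z$, set
\begin{equation}\label{eq:fz}
f_z(x(i,s))=\frac{s+b+\one_{\{s\equiv z_i\}}}{2b+1}\,.
\end{equation}
This is non-decreasing in $s$ and lies in $[0,1]$. Extend $f_z$ to a non-decreasing function on $\mathbb R^2$, by taking at $y$ its maximum over the points $x(i,s)\leq y$, and $0$ if there is no such point. Let $\mathcal F=\{f_z:z\in\mathcal Z\}$.

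With the kernel \eqref{eq:kernel}, and with $\mu=(m/n)\sum_i(E(S_i)+b)$,
\[
m(2b+1)U_n-\mu=\frac mn\sum_{i=1}^n\left(S_i-E(S_i)\right)+\frac1{\binom nm}\sum_{|A|=m}H_A\,.
\]
On $\Omega_n$, the right-hand side is at least $(p-2\eta)n=(1/2+6\eta)n$ if $\zeta=1$, and at most $(1/2+4\eta)n$ if $\zeta=0$. The result follows with
\[
u=\frac{\mu+(1/2+5\eta)n}{m(2b+1)}\qquad\text{and}\qquad\kappa=\frac\eta{2b+1}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
Let $I=\{i:\varepsilon_i=1\}$, $J=[n]\setminus I$ and
\[
T_A=\sup_{f\in\mathcal F}\sum_{i\in A}\left(f(X_i)-Ef(X_i)\right)\,.
\]
Since $Z\leq T_I+T_J$, we have $Z\leq2U$. Moreover,
\[
2E(U)=E\left(\sup_{f\in\mathcal F}\sum_{i=1}^n(1+\varepsilon_i)\left(f(X_i)-Ef(X_i)\right)\right)\leq E(Z)+R\,.
\]
Changing one sign changes $T_I$ by at most $1$. By McDiarmid's inequality and Proposition~\ref{prop:transfer}(ii), $U$ is sub-Gaussian with variance factor $n/4$. This proves \eqref{eq:sup}.

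For \eqref{eq:supsharp}, apply Lemma~\ref{lem:mix} with $\alpha=\eta=(1-a)/20$, and define $X$ and $\mathcal F$ as in the preceding proof. By \eqref{eq:fz},
\[
(2b+1)Z=\sum_{i=1}^n\left(S_i-E(S_i)\right)+\max_{z\in\mathcal Z}\sum_{i=1}^n\left(\one_{\{S_i\equiv z_i\}}-\pr(S_i\equiv z_i)\right)\,.
\]
On $\Omega_n\cap\{\zeta=1\}$, this is at least $(1-3\eta)n$. For large $n$,
\[
(2b+1)E(Z)\leq E(H_{[n]})\leq\left(\tfrac12+3\eta+\alpha+\pr(\Omega_n^c)\right)n\leq\left(\tfrac12+5\eta\right)n\,.
\]
In the expression of $R$, the sum $\sum_i\varepsilon_i(S_i-E(S_i))$ does not depend on $z$ and has mean zero. Hence, by (a),
\[
(2b+1)R\leq E(|I|)+\eta n=\left(\tfrac12+\eta\right)n\,.
\]
On $\Omega_n\cap\{\zeta=1\}$, an event of probability $\eta-o(1)$, we thus have
\[
(2b+1)\left(Z-E(Z)-aR\right)\geq\left(\frac{1-a}2-9\eta\right)n=\eta n\,.
\]
We may take $\kappa=\eta/(2b+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bernoulli}]
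By scaling, assume that $c=1$. Let $V=\frac14\sum_ic_i^2X_i$. By negative association,
\[
\chi=\log E\left(\e^{4V}\right)\leq\sum_{i=1}^nE(X_i)\left(\e^{c_i^2}-1\right)\leq(\e-1)\nu\,.
\]
Write $f=f_+-f_-$, with $f_\pm(x)=\frac12(\sum_ic_ix_i\pm f(x))$. Both functions are non-decreasing, with increments at most $c_i$ in direction $i$. By McDiarmid's inequality, each of $f(\xi X)$, $f_+(\xi X)$ and $f_-(\xi X)$ is sub-Gaussian with variance factor $V$ conditionally on $X$. The variables $U_\pm=E(f_\pm(\xi X)\mid X)$ are half-sample averages for the Bernoulli scheme, and
\[
f(\xi X)-Ef(\xi X)=\Delta+\left(U_+-E(U_+)\right)-\left(U_--E(U_-)\right)\,,
\]
where $\Delta=f(\xi X)-E(f(\xi X)\mid X)$.

Let $|\lambda|\leq2/3$. By Jensen's inequality,
\[
\log E\left(\e^{3\lambda\Delta}\right)\leq\log E\left(\e^{9\lambda^2V/2}\right)\leq\tfrac98\lambda^2\chi\,.
\]
By \eqref{eq:expES} with $s=4$, the log-Laplace transform of each of the other two terms at $3\lambda$ is at most $\frac32\lambda^2\chi$. H\"older's inequality then gives
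\begin{equation}\label{eq:laplace}
\log E\left(\e^{\lambda(f(\xi X)-Ef(\xi X))}\right)\leq\tfrac{11}8\lambda^2\chi\leq\tfrac52\lambda^2\nu\,,\qquad|\lambda|\leq\tfrac23\,.
\end{equation}
A Chernoff bound with $\lambda=t/(5\nu+3t/2)$ proves (i).

For (ii), let $g(\rho)=E(f(\xi X)\mid X)$, where $\xi$ has parameter $\rho\in[0,1]$. This is a polynomial in $\rho$ of degree at most $d$, and $g(1)=f(X)$. For $\rho\leq1/2$, the variable $g(\rho)-Eg(\rho)$ satisfies the bound \eqref{eq:laplace}, by Jensen's inequality. Lagrange interpolation at the points $\rho_j=(1+\cos(j\pi/d))/4$, $0\leq j\leq d$, gives
\[
g(1)=\sum_{j=0}^da_j\,g(\rho_j)\,,
\]
where the $a_j$ are deterministic and $a_j$ has the sign of $(-1)^j$. Let $P_d$ be the Chebyshev polynomial of the first kind, so that $P_d(4\rho_j-1)=(-1)^j$. The same formula, applied to $\rho\mapsto P_d(4\rho-1)$, gives $\sum_j|a_j|=P_d(3)\leq6^d$. By convexity, $6^{-d}(f(X)-Ef(X))$ also satisfies the bound \eqref{eq:laplace}, and (ii) follows as before.
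\end{proof}

\appendix

\section{Median-of-means bounds under negative association}

For heavy-tailed kernels, \citet{BNT} replace $U_n$ by the following estimator. Given $\delta\in[\e^{-\lfloor n/m\rfloor},1)$, let $K=\lceil\log(1/\delta)\rceil$, and split $[n]$ into $K$ blocks of size at least $\lfloor n/K\rfloor$. Let $\hat\theta_n$ be a median of the $U$-statistics $\hat\theta^{(1)},\dots,\hat\theta^{(K)}$ computed on the blocks. The comparison of disjoint subsamples that underlies \eqref{eq:ES} shows that their bounds need neither exchangeability nor conditional negative association.

\begin{proposition}\label{prop:mom}
Let $X$ be an NA sample and let $\Psi$ be a symmetric non-decreasing kernel of order $m$. Assume that there are $\theta\in\mathbb R$ and $v_1,v_m>0$ such that, for all sets $A,B$ of size $m$,
\[
E\Psi(X_A)=\theta\,,\quad\var(\Psi(X_A))\leq v_m\,,\quad\cov(\Psi(X_A),\Psi(X_B))\leq v_1\ \text{ if }|A\cap B|=1\,.
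\]
Define $s>0$ by
\[
s^2=\min\left\{\frac{2mv_mK}n\,,\ \frac{2m^2v_1K}n+\frac{4m^3v_mK^2}{n^2}\right\}\,.
\]
Then $\pr(|\hat\theta_n-\theta|>2\e s)\leq2\delta$. If at most $K/4$ observations are replaced by arbitrary values, the same holds with $16\e^2/(3\sqrt3)$ in place of $2\e$.
\end{proposition}

For an exchangeable and conditionally negatively associated sample, conditioning on the common observation shows that one may take $v_1=\var(E(\Psi(X_1,\dots,X_m)\mid X_1))$. We then recover the bounds in the appendix of \citet{BNT}, in particular for the kernels that define PWMs. The proof given there uses the monotonicity in $k$ of $\var(E(\Psi\mid X_1,\dots,X_k))/k$, which exchangeability by itself does not ensure (take $X_1=\dots=X_n$). We use instead the eigenvalue argument by which \citet{Lov} proved the Erd\H{o}s--Ko--Rado theorem.

\begin{lemma}\label{lem:var}
Under the assumptions of Proposition~\ref{prop:mom}, if $n\geq2m$, then
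\[
\var(U_n)\leq\frac{mv_m}n\qquad\text{and}\qquad\var(U_n)\leq\frac{m^2v_1}n+\frac{m^3v_m}{n^2}\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Equip the $m$-subsets of $[n]$ with the uniform probability. The functions on this set form an orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_m$, where $\mathcal V_0$ consists of the constants, on which two Markov operators act as scalars \citep{Lov,DS}. Moving to a uniform disjoint set acts on $\mathcal V_j$ by
\[
\ell_j=(-1)^j\prod_{i=0}^{j-1}\frac{m-i}{n-m-i}\,.
\]
Exchanging a uniform element for a uniform outside element acts on $\mathcal V_j$ by $1-j(n+1-j)/(m(n-m))$.

Let $w_j$ be the expected squared norm of the projection on $\mathcal V_j$ of the random function $A\mapsto\Psi(X_A)-\theta$. Then $w_0=\var(U_n)$ and $\sum_jw_j\leq v_m$. Let $\gamma_k$ be the average of $\cov(\Psi(X_A),\Psi(X_B))$ over the pairs with $|A\cap B|=k$. With $r=m/(n-m)\leq1$, we have $|\ell_j|\leq r^j$. Negative association gives
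\[
0\geq\gamma_0=\sum_{j=0}^m\ell_jw_j\geq w_0-r(v_m-w_0)\,,
\]
which is the first bound. It implies the second one when $n<m^2$.

Now let $n\geq m^2$. A move to a disjoint set, followed by an exchange, produces an overlap of size one with probability $r$, and no overlap otherwise. Hence
\[
(1-r)\gamma_0+r\gamma_1=\sum_{j=0}^m\ell_jw_j\left(1-\frac{j(n+1-j)}{m(n-m)}\right)\,.
\]
Combining this with the expression of $\gamma_0$, we obtain
\[
w_0=\left(1-\frac{m^2}n\right)\gamma_0+\frac{m^2}n\gamma_1+\sum_{j=2}^m\frac{(j-1)(n-j)}n\,\ell_jw_j\,.
\]
The first term is non-positive, and $\gamma_1\leq v_1$. It remains to check that the coefficient of each $w_j$ in the sum is at most $m^3/n^2$. For $m=2$, the only coefficient is $2/(n(n-3))\leq8/n^2$. For $m\geq3$, we have $n\geq3m$, so that $r\leq1/2$ and $r\leq3m/(2n)$. Each coefficient is then at most $(j-1)r^j\leq r^2\leq m^3/n^2$.
\end{proof}

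\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Every block has size at least $\lfloor n/K\rfloor\geq n/(2K)$. If its size is at least $2m$, Lemma~\ref{lem:var} gives $\var(\hat\theta^{(j)})\leq s^2$. Otherwise $n<2mK$, and $\var(\hat\theta^{(j)})\leq v_m\leq s^2$.

The rest is the usual median-of-means argument, as in \citet{BNT}. Let $Y_j=\one_{\{\hat\theta^{(j)}>\theta+t\}}$, computed on the uncontaminated sample. Then $E(Y_j)\leq s^2/t^2$. The $Y_j$ are non-decreasing functions of disjoint blocks, so the Laplace transform of their sum is at most the product of their Laplace transforms. For $s^2/t^2\leq a<1$, a Chernoff bound gives
\[
\pr\left(\sum_{j=1}^KY_j\geq aK\right)\leq\left(\frac{s^2}{at^2}\right)^{aK}(1-a)^{-(1-a)K}\,.
\]
The event $\hat\theta_n>\theta+t$ forces $\sum_jY_j\geq K/2$ without outliers, and $\sum_jY_j\geq K/4$ with at most $K/4$ outliers. The right-hand side equals $\e^{-K}\leq\delta$ for $a=1/2$ and $t=2\e s$, and also for $a=1/4$ and $t=16\e^2s/(3\sqrt3)$. The lower tail is treated in the same way.
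\end{proof}

\end{document}
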